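# Judgment Post-stratification with Any Ranking Class Size: Asymptotic Normality and the Minimax Cost of Random Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dastbaravarde, Arghami and Sarmad studied symmetrically weighted estimators of $E\,g(X)$ from a judgment post-stratification (JPS) sample of size $n$. For a fixed ranking class size $H$, they proved unbiasedness and, under a condition on the weights, asymptotic normality with the variance of balanced ranked set sampling (BRSS). We remove the restriction to fixed $H$. We construct an estimator that is unbiased under every judgment ranking. When units are ranked by a possibly noisy score, its variance is at most $1+O(H/n)$ times the BRSS variance, for all $n$, all $H$ and all populations with finite variance. It is asymptotically normal for $H=o(n)$ under a Lindeberg condition, which is also necessary. The bound is optimal among all estimators, biased or not. The minimax ratio is $1+\Theta(H/n)$, and it equals $1+(1+o(1))(H-1)/n$ when $H=o(n)$. Symmetric weights attain the BRSS variance uniformly if and only if $n/H-\log n\to\infty$. For a fixed population, a variant of our estimator allows $H=o(n^2)$ for the CDF under perfect ranking, and arbitrary $H$ under noisy ranking.

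# 1 Introduction

Judgment post-stratification (JPS) is due to MacEachern et al. (2004). Each of $n$ measured units $X_1,\dots,X_n$ is compared with $H-1$ new, unmeasured units, and its judged rank $R_i$ in this class of size $H$ is recorded. The pairs $(X_i,R_i)$ are i.i.d., and each $R_i$ is uniform on $\{1,\dots,H\}$.

The natural benchmark is balanced ranked set sampling (BRSS; McIntyre, 1952), which measures every rank equally often. In JPS the rank counts are random. A larger $H$ makes each rank more informative, but it also makes the counts less even and leaves some strata empty. This paper determines the cost of that randomness.

Wang et al. (2008) and Wang et al. (2012) used the order of the strata through isotonic regression, and the latter paper treats empty strata. Frey and Feeman (2012) improved the standard JPS mean within a class of estimators whose weights are symmetric in the counts. Dastbaravarde, Arghami and Sarmad (2016; DAS below) found the exact variance throughout this class (their Theorem 1). For fixed $H$ and weights equal to $1/H+o_P(n^{-1/2})$, they obtained a normal limit with the BRSS variance (their Theorem 2). They computed optimal class sizes numerically. Dümbgen and Zamanzade (2020) proved functional limit theorems for three CDF estimators under perfect ranking, and Azizi Kouhanestani et al. (2024) treated kernel CDF estimators. All these limit theorems keep $H$ fixed. We know of no earlier JPS limit theorem or minimax bound that is uniform in $H$.

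Our construction draws on several known ideas. Unbiased estimation with empty post-strata goes back to Fuller (1966). Integration weights based on spacings or nearest neighbours appear in Yakowitz et al. (1978) and Leluc et al. (2023). The gain in efficiency from a growing number of neighbours is familiar from matching (Abadie and Imbens, 2006). For fixed $H$, the term $(H-1)/n$ is the classical second-order term in the variance of the post-stratified mean (Cochran, 1977). What we add is that this term is attainable uniformly over populations whenever $H=o(n)$, and that no estimator has a smaller worst case.

Section 2 enlarges the class of DAS and extends both of their theorems. Section 3 gives the minimax result, the exact range of the symmetric class, and results for $H$ larger than $n$. Section 4 treats optimal class sizes, and Section 5 concludes. The longer calculations are in the Appendix.

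# 2 Estimating the mean of $g(X)$ from JPS data with any class size

Throughout, $n,H\ge2$, and $Y=g(X)$ has mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Let $\mu_r$ and $\sigma_r^2$ be the mean and variance of $Y$ given $R=r$, and put
$$\sigma_W^2=\frac1H\sum_r\sigma_r^2,\qquad \sigma_B^2=\frac1H\sum_r(\mu_r-\mu)^2,\qquad \lambda=\frac nH,\qquad q=\Big(1-\frac1H\Big)^n .$$
Then $\sigma^2=\sigma_W^2+\sigma_B^2$, and we assume $\sigma_W^2>0$. When $H$ divides $n$, the BRSS mean has variance $\sigma_W^2/n$. We use this benchmark for every $H$, and say that a sequence of estimators $T$ *matches BRSS* if $nE(T-\mu)^2/\sigma_W^2\to1$. The letter $\kappa$ denotes a positive absolute constant, which may change from line to line.

Let $N_r$ and $\bar Y_r$ be the size and sample mean of stratum $r$, and let $J_r=1/N_r$. For an empty stratum, set $\bar Y_r=J_r=0$. Write $\mathbf N=(N_r)$ and $\mathbf R=(R_i)$.

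A *score ranking* orders units by a real-valued score, with ties broken at random, where the pairs (value, score) are i.i.d. across units. Perfect ranking, ranking by a concomitant and the model of Dell and Clutter (1972) are examples. After transforming the score to a uniform variable $U$, we have
$$R-1\mid (Y,U)\ \sim\ \mathrm{Bin}(H-1,U).$$
The conditional law of $Y$ given $U$ is arbitrary, and $U$ is not observed. Conditioning on $R=r$ weights the law of $(Y,U)$ by $f_r(U)$, where $f_r$ is the $\mathrm{Beta}(r,H+1-r)$ density. In particular, $\mu_r=\int\varphi f_r$, where $\varphi(u)=E(Y\mid U=u)$.

Place the ranks on $H$ seats $c\in\mathbb Z_H$ around a circle, in the order
$$1,3,5,\dots,6,4,2 .$$
Ranks on adjacent seats differ by at most 2. Consider estimators $T=\sum_rC_r(\mathbf N)\bar Y_r$ with $\sum_rC_r=1$ and with $C_r=0$ whenever $N_r=0$. The class $\mathcal C_{\rm sym}$ of DAS requires that any permutation of the counts permutes the weights in the same way. The larger class $\mathcal C_{\rm cyc}$ requires this only for rotations of the circle.

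For $1\le k\le n-1$, define $T_k\in\mathcal C_{\rm cyc}$ as follows.

1. From each seat $c$, move backwards around the circle, starting with $c$ itself, and select the first $k$ observations met.
2. Replace each selected observation by the mean of its stratum, so that the order within a seat is irrelevant.
3. Average the resulting $kH$ numbers.

**Remark 1.** The estimator $T_1$ fills each empty stratum with the mean of the preceding nonempty one and then averages over all $H$ strata. If no stratum is empty, it equals the standard JPS estimator $\hat\mu_{JPS}$, which is the average of the nonempty stratum means. For fixed $H$ it therefore has the limit law found by DAS, under any judgment ranking.

### 2.1 Some properties

Put $\Delta_r=\mu_{r+1}-\mu_r$. The first lemma bounds these differences by the within-stratum variances. It needs no smoothness or monotonicity of $\varphi$.

**Lemma 1.** *Under a score ranking, $r(H-r)\Delta_r^2\le(H-r)\sigma_r^2+r\sigma_{r+1}^2$ for $1\le r<H$. Consequently,*
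$$\sum_{r=1}^{H-1}r(H-r)\Delta_r^2\le H(H-1)\sigma_W^2. \tag{1}$$

***Proof:*** Let $a=r/H$, and let $f$ be the $\mathrm{Beta}(r,H-r)$ density. Then $(1-u)f=(1-a)f_r$ and $uf=af_{r+1}$. Under the law of $(Y,U)$ weighted by $f(U)$, it follows that
$$\mathrm{Cov}(Y,U)=a(1-a)\Delta_r,\qquad V(U)=\frac{a(1-a)}{H+1},$$
$$V(Y)=(1-a)\sigma_r^2+a\sigma_{r+1}^2+a(1-a)\Delta_r^2 .$$
The Cauchy–Schwarz inequality gives $Ha(1-a)\Delta_r^2\le(1-a)\sigma_r^2+a\sigma_{r+1}^2$, which is the first claim. Summing that claim over $r$ gives (1). □

Let $m_c$ be the population mean of the stratum on seat $c$, and put $d(j)=H^{-1}\sum_c(m_{c+j}-m_c)^2$. Note that $\sum_{j=1}^{H-1}d(j)=2H\sigma_B^2$.

**Lemma 2.** *For $j\ge1$, we have $d(j)\le8j^2H^{-1}\sum_r\Delta_r^2$. Under a score ranking, we also have $d(j)\le8j\sigma_W^2$ and $\sigma^2\le2H\sigma_W^2$.*

***Proof:*** Rotation by $j$ seats is a permutation $\pi$ of the ranks with $|\pi(r)-r|\le2j$. Hence $(\mu_{\pi(r)}-\mu_r)^2\le2j\sum_t\Delta_t^2$, where $t$ runs over the indices with $r\le t<\pi(r)$ or $\pi(r)\le t<r$. For a given $t$, each of these two relations holds for at most $\min(t,H-t,2j)$ values of $r$. Thus
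$$Hd(j)\le4j\sum_t\min(t,H-t,2j)\,\Delta_t^2 .$$
This proves the first bound. The second follows from (1) and $\min(t,H-t)\le2t(H-t)/H$. Summing the second bound over $j<H$ gives $\sigma_B^2\le2(H-1)\sigma_W^2$, which implies the third. □

For $T\in\mathcal C_{\rm cyc}$, write $M=nE\sum_rJ_rC_r^2$ and $B=\sum_rC_r\mu_r$. By Cauchy–Schwarz, $M\ge1$. Let $e_i=Y_i-\mu_{R_i}$, and let $\bar e$ be their average.

***Theorem 1.*** *Under any judgment ranking, every $T\in\mathcal C_{\rm cyc}$ has the following properties.*

*(i) $T$ is unbiased for $\mu$.*

*(ii) If $\gamma_j$ is the covariance of two weights that are $j$ seats apart, then*
$$V(T)=\frac Mn\sigma_W^2+V(B),\qquad V(B)=-\frac H2\sum_{j=1}^{H-1}\gamma_jd(j).$$

*(iii) $E(T-\mu-\bar e)^2=V(T)-\sigma_W^2/n$.*

***Proof:*** (i) By rotation invariance, the pairs $(N_r,C_r)$ are identically distributed, so $EC_r=1/H$. Since $E(T\mid\mathbf R)=B$, we get $ET=\mu$.

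(ii) We have $V(T\mid\mathbf R)=\sum_rJ_rC_r^2\sigma_r^2$, whose expectation is $M\sigma_W^2/n$. The covariance matrix of the weights has zero row sums. Hence $V(B)=-\frac12\sum_{c,c'}\gamma_{c'-c}(m_{c'}-m_c)^2$.

(iii) We have $V(\bar e)=\sigma_W^2/n$ and $E(\bar e\mid\mathbf R)=0$. Therefore $\mathrm{Cov}(T,\bar e)=n^{-1}\sum_rE(C_r)\sigma_r^2=\sigma_W^2/n$. □

**Remark 2.** For symmetric weights, $\gamma_j=-V(C_1)/(H-1)$. Part (ii) then reduces to Theorem 1 of DAS:
$$V(T)=\frac Mn\sigma_W^2+\frac{H^2V(C_1)}{H-1}\sigma_B^2. \tag{2}$$

The next theorem removes the assumption that $H$ is fixed.

***Theorem 2.*** *Assume a score ranking.*

*(i) For all $n$, all $H$ and all populations,*
$$1\le\frac{nV(T_1)}{\sigma_W^2}\le1+\frac{H-1}n+\kappa\min\Big\{\frac Hn,\frac{H^2}{n^2}\Big\}. \tag{3}$$

*(ii) Let $n\to\infty$ with $H=o(n)$, where the law of $(Y,U)$ may depend on $n$. Then $T_1$ matches BRSS. Moreover, $\sqrt n\,(T_1-\mu)/\sigma_W\xrightarrow{d}N(0,1)$ if and only if*
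$$\sigma_W^{-2}E\big[e_1^2\,\mathbf 1\{|e_1|>\delta\sqrt n\,\sigma_W\}\big]\to0\quad\text{for every }\delta>0. \tag{4}$$

***Proof:*** (i) The lower bound follows from Theorem 1. For the upper bound we use Lemmas 3 and 4 of Appendix A. By Lemma 2, we may apply Lemma 4 with $a=1$ and $A=8\sigma_W^2$. If $\lambda\ge1$, we obtain
$$M\le1+\frac{H-1}n+\frac8{\lambda^2}+\kappa\lambda e^{-\lambda},\qquad nV(B)\le\kappa\lambda^2e^{-\lambda/2}\sigma_W^2 .$$
If $\lambda<1$, we obtain $M\le9/4$ and $nV(B)\le48\sigma_W^2/\lambda$. In both cases Theorem 1(ii) gives (3).

(ii) The first claim follows from (3). Theorem 1(iii) then shows that $\sqrt n\,(T_1-\mu-\bar e)/\sigma_W\to0$ in $L^2$. The $e_i$ are i.i.d. for each $n$. By the Lindeberg–Feller theorem, $\sqrt n\,\bar e/\sigma_W$ tends to $N(0,1)$ exactly when (4) holds. □

The argument for (ii) applies to any sequence in $\mathcal C_{\rm cyc}$ that matches BRSS, under any judgment ranking.

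**Corollary 1.** *For a fixed law of $(Y,U)$, condition (4) holds in each of the following cases:*

*(a) $E\,V(Y\mid U)>0$, and $H$ is arbitrary;*

*(b) $Y$ is bounded, and $H=o(n)$;*

*(c) $Y$ is a Lipschitz function of $\log\{U/(1-U)\}$, and $H=o(n)$.*

Case (c) includes the mean of a perfectly ranked normal, exponential or logistic population.

***Proof:*** (a) We have $\sigma_W^2\ge E\,V(Y\mid U)$. The variables $e_1^2=(Y_1-E(Y_1\mid R_1))^2$ are uniformly integrable as $H$ varies.

(b) By Lemma 2, $n\sigma_W^2\ge\lambda\sigma^2/2\to\infty$.

(c) Given $R=r$, the second and fourth cumulants of $\log\{U/(1-U)\}$ are $\psi'(r)+\psi'(H+1-r)$ and $\psi'''(r)+\psi'''(H+1-r)$, where $\psi$ is the digamma function. Comparison with a conditionally independent copy gives $E(e_1^4\mid R_1=r)=O(\min(r,H+1-r)^{-2})$. Thus $Ee_1^4=O(1/H)$. By Lemma 2, $Ee_1^4/(n\sigma_W^4)=O(H/n)\to0$. □

# 3 Comparisons

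We first compare $T_1$ with all other estimators in the worst case. We then turn to fixed populations, for which much larger classes can be used.

### 3.1 General case

Let $T$ be any function of $(Y_i,R_i)_{i\le n}$. Define
$$K(T)=\sup\frac{nE(T-\mu)^2}{\sigma_W^2},\qquad K^*(n,H)=\inf_TK(T),$$
where the supremum is over all laws of $(Y,U)$ with $U$ uniform and $0<\sigma^2<\infty$. The infimum includes nonlinear and biased estimators.

***Theorem 3.*** *There are absolute constants $\kappa_1,\kappa_2>0$ such that, for all $n,H\ge2$,*
$$1+\kappa_1\frac Hn\le K^*(n,H)\le K(T_1)\le1+\kappa_2\frac Hn .$$
*Along every sequence with $H/n\to0$, both $K^*(n,H)$ and $K(T_1)$ equal*
$$1+(1+o(1))\frac{H-1}n .$$

***Proof:*** The upper bounds follow from (3). Every sequence of pairs $(n,H)$ has a subsequence of one of the five types below. Appendix B proves the stated bound for each type.

| Case | Subsequence | $\liminf\lambda(K^*-1)$ |
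|---|---|---|
| 1 | $n$ and $H$ fixed | $>0$ |
| 2 | $\lambda\to0$ | $>0$ |
| 3 | $H$ fixed, $n\to\infty$ | $\ge(H-1)/H$ |
| 4 | $H\to\infty$, $\lambda\to\infty$ | $\ge1$ |
| 5 | $H\to\infty$, $\lambda\to\lambda_0\in(0,\infty)$ | $>0$ |

Hence $\inf_{n,H}\lambda(K^*-1)>0$, which is the first lower bound. If $H/n\to0$, only Cases 3 and 4 occur, and they give the sharp constant. □

Thus $H=o(n)$ is necessary and sufficient for JPS to attain the BRSS variance uniformly. The symmetric class, which contains the standard and the Frey–Feeman estimators, has a strictly smaller range.

***Theorem 4.*** *Put $\rho=\sigma_B^2/\sigma_W^2$. Limits are taken as $n\to\infty$.*

*(i) Under any judgment ranking, every $T\in\mathcal C_{\rm sym}$ satisfies*
$$\frac{nV(T)}{\sigma_W^2}\ge1+\frac{nq\rho}{(H-1)(1-q)}. \tag{5}$$

*(ii) Under any judgment ranking, suppose $\liminf\rho>0$. Some sequence in $\mathcal C_{\rm sym}$ matches BRSS if and only if $\lambda\to\infty$ and $\lambda q\rho\to0$. In that case $\hat\mu_{JPS}$ matches BRSS, and $\sqrt n(\hat\mu_{JPS}-\mu)/\sigma_W\xrightarrow{d}N(0,1)$ exactly when (4) holds.*

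*(iii) $\inf_{T\in\mathcal C_{\rm sym}}K(T)\to1$ if and only if $n/H-\log n\to\infty$.*

***Proof:*** (i) The weight $C_1$ has mean $1/H$ and vanishes on an event of probability $q$. Hence $H^2EC_1^2\ge1/(1-q)$, and (5) follows from (2).

(ii) Since $1-q\le\lambda$, we have $\lambda q/(1-q)\ge q\ge4^{-\lambda}$. Both conditions are therefore necessary, by (5).

For sufficiency, let $h$ be the number of nonempty strata. The standard weights satisfy
$$H^2V(C_1)=E(H/h)-1,\qquad M\le\lambda EJ_1+\lambda E\{(H/h)^2-1\}.$$
For $\lambda\ge1$, Lemma 3 and (2) give
$$nV(\hat\mu_{JPS})/\sigma_W^2\le1+\kappa/\lambda+\kappa\lambda q\rho. \tag{6}$$
The statement on normality follows as in Theorem 2(ii).

(iii) Lemma 2 gives $\lambda q\rho\le2ne^{-\lambda}$, so (6) proves sufficiency. For necessity, take $Y=U$. Then $\sigma_W^2=2\sigma^2/(H+1)$ and $\rho=(H-1)/2$, so (5) forces $nq\to0$. Suppose that $\lambda\le\log n+A$ along a subsequence. Then $\lambda/H\to0$ along it, and $nq\ge ne^{-\lambda-\lambda/H}\ge e^{-A-o(1)}$. This is a contradiction. □

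**Remark 3.** For weighted estimators, Theorem 2 needs some assumption on the ranking. Averaging any $\sum_rC_r(\mathbf N)\bar Y_r$, with weights that sum to one and vanish on empty strata, over all relabellings of the ranks gives a member of $\mathcal C_{\rm sym}$. By convexity, the mean squared error of the original estimator obeys (5) under at least one relabelling.

### 3.2 Special cases

***Theorem 5.*** *Fix the law of $(Y,U)$ and let $n\to\infty$. Take $k=1$ when $H\le n^{3/4}$, and otherwise choose $k$ as stated below.*

*(i) (Noisy ranking.) Suppose $E\,V(Y\mid U)>0$, and take $k=\lceil\sqrt n\,\rceil$. Then $T_k$ matches BRSS for every sequence $H=H_n$.*

*(ii) Suppose that $\varphi$ is Lipschitz, or that it is constant near each end of $(0,1)$. Take $k=\lceil(n^2/H)^{1/3}\rceil$. Then $T_k$ matches BRSS whenever $H=o(n^2)$.*

*The limit $\sqrt n(T_k-\mu)/\sigma_W\xrightarrow{d}N(0,1)$ holds in (i). It holds in (ii) if $Y$ is a Lipschitz function of $U$ or if $Y=\mathbf 1\{U\le p\}$.*

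The last case is the estimation of a CDF value $p\in(0,1)$ under perfect ranking.

***Proof:*** Theorem 2 and Corollary 1 cover $H\le n^{3/4}$, so assume $H>n^{3/4}$. In both parts, $k\to\infty$ and $\lambda/k\to0$. Thus $M\to1$ by Lemma 3(iii), and it remains to bound $V(B)$. Lemma 2 and Lemma 4 with $a=2$ give
$$nV(B)\le192\,\frac{k^2H}{n^2}\sum_r\Delta_r^2. \tag{7}$$
If $\varphi$ has Lipschitz constant $\ell$, then $|\Delta_r|\le\ell/(H+1)$, because uniform spacings have mean $1/(H+1)$.

(i) Given $\delta>0$, write $\varphi=\varphi_1+\varphi_2$ with $\varphi_1$ Lipschitz and $\int\varphi_2^2\le\delta$. Split $B=B_1+B_2$ accordingly. By (7), $nV(B_1)=O(k^2/n^2)\to0$. The stratum means of $\varphi_2$ satisfy $d(j)\le4\delta$, so Lemma 4 with $a=0$ gives $nV(B_2)\le8\delta$. Hence $nV(B)\to0$, while $\sigma_W^2$ is bounded away from zero. Normality follows from Corollary 1(a).

(ii) Since $k^2H/n^2\to0$, it suffices by (7) to show that $\sum_r\Delta_r^2=O(\sigma_W^2)$. Recall that $\sigma_W^2\ge\sigma^2/(2H)$. This settles the Lipschitz case.

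Now let $\varphi$ be constant on $(0,\delta)$ and on $(1-\delta,1)$. By (1), the terms with $\min(r,H-r)\ge\delta H/2$ contribute at most $4\sigma_W^2/\delta$. For $r\le\delta H/2+1$ and $u\ge\delta$,
$$f_r(u)\le H\,P\{\mathrm{Bin}(H-1,\delta)\le\delta H/2\},$$
which is exponentially small in $H$. The corresponding $\mu_r$ are therefore exponentially close to the value of $\varphi$ near 0. The upper end is treated in the same way, so the remaining terms contribute $o(1/H)$.

Finally we check (4). If $Y$ is Lipschitz in $U$, then $Ee_1^4=O\big(E\{U-\frac{R-1}{H-1}\}^4\big)=O(H^{-2})$, so $Ee_1^4/(n\sigma_W^4)\to0$. For the indicator, $\mu_r=P\{\mathrm{Bin}(H,p)\ge r\}$. By the binomial central limit theorem, the number of $\mu_r$ in $[1/4,3/4]$ is of order $\sqrt H$. So $\sigma_W^2$ is at least of order $H^{-1/2}$, and $n\sigma_W^2\to\infty$. As $|e_1|\le1$, this gives (4). □

**Remark 4.** The order $n^2$ cannot be raised for the CDF, even locally. For $Y=\mathbf 1\{U\le p\}$, predict $Y$ by $\mathbf 1\{\frac{R-1}{H-1}\le p\}$. Hoeffding's inequality gives
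$$\sigma_W^2\le\int_{\mathbb R} e^{-2(H-1)(u-p)^2}du=O(H^{-1/2}).$$
Compare $X=U$ with $X'=\chi(U)$, where $\chi$ is continuous and increasing, equals the identity outside $(p-1/n,p+2/n)$, and satisfies $\chi(p+1/n)=p$. The two CDFs differ by $1/n$ at $p$, and the two samples coincide with probability at least $(1-3/n)^n$. Every estimator thus has mean squared error at least $(1-3/n)^n/(4n^2)$ for one of the two populations. If $H/n^2\to\infty$, this is of larger order than $\sigma_W^2/n$.

**Remark 5.** Symmetric weights cannot achieve Theorem 5. If $\varphi$ is nonconstant, approximation by continuous functions shows that $\sigma_B^2\to V(\varphi(U))>0$ as $H\to\infty$. Theorem 4(ii) then requires $H=o(n)$. For the perfectly ranked CDF it requires $4^{-\lambda}\sqrt H\to0$, and hence $H=O(n/\log n)$.

# 4 Optimal ranking class sizes

DAS tabulated the best class size for $\hat\mu_{JPS}$ up to $n=50$. We find its asymptotic form for a perfectly ranked uniform population. Let $\mathrm{RE}(T)=\sigma^2/\{nV(T)\}$ be the efficiency relative to simple random sampling.

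**Corollary 2.** *Let $Y=U$. The maximum of $\mathrm{RE}$ over $H$ and over $\mathcal C_{\rm sym}$ is $(1+o(1))\,n/(2\log n)$, and the optimal class size satisfies $H_{opt}\sim n/\log n$. Both statements also hold for $\hat\mu_{JPS}$ alone. In contrast, the estimator of Theorem 5(ii) has $\mathrm{RE}\sim(H+1)/2$ for every $H=o(n^2)$.*

***Proof:*** By (5) and $1-q\le\lambda$, every symmetric estimator satisfies
$$\frac1{\mathrm{RE}}\ge\frac2{H+1}+\frac{2q}3 .$$
Fix $\delta\in(0,1)$. Since $q$ increases with $H$, we have $q\ge n^{-1/(1+\delta)+o(1)}$ for all $H\ge(1+\delta)n/\log n$. In that range $\mathrm{RE}=o(n/\log n)$ uniformly. For all $H$, we have $\mathrm{RE}\le(H+1)/2$. At $H=\lfloor(1-\delta)n/\log n\rfloor$, inequality (6) gives $\mathrm{RE}(\hat\mu_{JPS})\sim H/2$. Letting $\delta\to0$ proves the claims about symmetric weights. The last claim is Theorem 5(ii). □

A BRSS design with $n$ measurements has $H\le n$, so its mean has $\mathrm{RE}\le(n+1)/2$ for this population. When ranking is free, JPS with cyclic weights exceeds this by an unbounded factor.

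# 5 Conclusion

Requiring invariance under rotations, rather than under all permutations, preserves unbiasedness and lets the weights use the order of the ranks. Under score ranking, this extends the limit theorem of DAS from fixed $H$ to $H=o(n)$. That is the largest range in which any estimator attains the BRSS variance uniformly, and within it $T_1$ is minimax to second order. Noisy ranking and CDF estimation allow much larger classes.

The minimax statement concerns an unknown score ranking. If ranking is known to be perfect, likelihood estimators can have asymptotic variance below $\sigma_W^2$ (Dümbgen and Zamanzade, 2020), and we do not determine the optimum in that smaller model.

# Appendix

**A. The two variance components.**

For a nonempty seat $c$, let $L_c$ be one plus the number of consecutive empty seats after $c$. For an empty seat, put $L_c=0$. The weights of $T_1$ are $L_c/H$. As before, $h$ is the number of nonempty seats.

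***Lemma 3.*** *(i) $\lambda EJ_1\le1+(H-1)/n+8/\lambda^2$.*

*(ii) If $\lambda\ge1$, then $E(H/h)^2\le1+\kappa q$, and $T_1$ has $M\le\lambda EJ_1+\kappa\lambda q$.*

*(iii) $T_k$ has $M\le1+1/k+\lambda^2/(4k^2)$.*

***Proof:*** (i) For $x\ge1$,
$$\frac1x\le\frac1{x+1}+\frac1{(x+1)(x+2)}+\frac8{(x+1)(x+2)(x+3)} .$$
Shifting the index in the binomial sum gives $E\prod_{i=1}^s(N_1+i)^{-1}\le H^s\prod_{i=1}^s(n+i)^{-1}$. Hence $\lambda EJ_1\le(n+H)/(n+1)+8/\lambda^2$.

(ii) We have $P(L_c>j)\le(1-j/H)_+^n\le q^j$ and $q\le e^{-1}$. Therefore
$$E(L_c^3-1)_+\le\sum_{j\ge1}\{(j+1)^3-j^3\}q^j\le\kappa q .$$
Since $\sum_cL_c=H$, Jensen's inequality gives $(H/h)^2\le H^{-1}\sum_cL_c^3$. This proves the first claim. Indexing $J$ by seats, we also have $M=\lambda E(J_cL_c^2)\le\lambda EJ_c+\lambda E(L_c^3-1)_+$.

(iii) Let $P_i$ be the seat of observation $i$. Put $Z_i=(P_i-\zeta_i)/H \bmod 1$, where the $\zeta_i$ are independent uniform variables on $(0,1)$. The $Z_i$ are i.i.d. uniform on the circle $\mathbb R/\mathbb Z$. We may suppose that seat $c$ selects the $k$ points $Z_i$ immediately preceding $c/H$.

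Let $W_i$ be the number of seats that select observation $i$. Then $kHC_r=\sum_{i:R_i=r}W_i$, so Cauchy–Schwarz gives $M\le(\lambda/k)^2EW_1^2$.

The variable $W_1$ counts the grid points $c/H$ on the arc from $Z_1$ to its $k$th successor. The length $\Lambda$ of this arc is $\mathrm{Beta}(k,n-k)$ and is independent of $Z_1$. Given $\Lambda$, the count has mean $H\Lambda$ and takes at most two consecutive values. Thus $EW_1^2\le H^2k(k+1)/n^2+1/4$. □

***Lemma 4.*** *Let $a\in\{0,1,2\}$, and let $(m_c)$ be any real numbers with $d(j)\le Aj^a$ for $j\ge1$. For the weights of $T_k$,*
$$nV(B)\le(a+2)!\,A\,(k/\lambda)^a .$$
*If $k=a=1$ and $\lambda\ge1$, then also $nV(B)\le\kappa A\lambda^2e^{-\lambda/2}$.*

***Proof:*** The statistic $B$ is a symmetric function of the independent seats $P_1,\dots,P_n$. Let $B'$ be the same statistic computed without observation 1. The Efron–Stein inequality (Efron and Stein, 1981) gives
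$$V(B)\le nE\,V(B\mid P_2,\dots,P_n)\le nE(B-B')^2 .$$

Put $x=P_1$ and $Q_i=(P_i-x)\bmod H$ for $i\ge2$. The $Q_i$ are i.i.d. uniform on $\{0,\dots,H-1\}$ and are independent of $x$. Let $F$ be the $k$th smallest of the $Q_i$, and let $G$ be the $k$th smallest of the $(-Q_i)\bmod H$.

Consider the selection made from seat $x+t$, where $0\le t<H$. If $t\ge F$, at least $k$ other observations lie on the seats $x,\dots,x+t$. Adding observation 1 then leaves the multiset of selected seats unchanged. If $t<F$, observation 1 displaces one observation, whose seat is $x-G_t$. Here $G_t$ depends only on the $Q_i$. Also $1\le G_t\le G$, because at least $k$ other observations lie within $t+G$ backward steps of $x+t$. Hence
$$B-B'=\frac1{kH}\sum_{t<F}(m_x-m_{x-G_t}).$$

Apply Cauchy–Schwarz and average over $x$ with the $Q_i$ fixed. This gives
$$nV(B)\le(\lambda/k)^2E\Big[F\sum_{t<F}d(G_t)\Big]\le A(\lambda/k)^2E(F^2G^a)\le A(\lambda/k)^2EF^{a+2}.$$
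The last step is Hölder's inequality, since $F$ and $G$ have the same law.

That law is the law of $\lfloor H\Lambda\rfloor$ with $\Lambda\sim\mathrm{Beta}(k,n-k)$. So $EF^s\le s!\,(k/\lambda)^s$, which proves the first bound. For $k=1$, we have $P(F\ge j)=(1-j/H)_+^{n-1}\le e^{-j\lambda/2}$. Thus $EF^3\le\kappa e^{-\lambda/2}$ when $\lambda\ge1$. □

**B. The lower bounds in Theorem 3.**

***Case 1: $n$ and $H$ fixed.*** Let $K_0(T)\le K(T)$ be the supremum over populations with $Y\in\{0,1\}$. The sample space is now finite, and we may truncate $T$ to $[0,1]$. Since $K_0$ is lower semicontinuous, it has a minimizer $T$.

Suppose that $K_0(T)\le1$. Take $Y\sim\mathrm{Bernoulli}(p)$ independent of $U$, with a uniform prior on $p$. Under the loss $n(T-p)^2/\{p(1-p)\}$, the unique Bayes rule is the sample mean, and its Bayes risk is 1. So $T$ is the sample mean. For $Y=\mathbf 1\{U\le1/2\}$, its ratio is $\sigma^2/\sigma_W^2>1$, a contradiction. Hence $K^*>1$.

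***Case 2: $\lambda\to0$.*** Put $\delta=1/(n+1)$ and $\varphi(u)=(1-u/\delta)_+$, and consider $Y=\pm\varphi(U)$. The two means are $\pm\delta/2$. The two samples coincide with probability $(1-\delta)^n\ge1/e$. So every estimator has mean squared error at least $\delta^2/(4e)$ for one of the two populations.

Let $\hat U=(R-1)/(H-1)$. Use the binomial variance for $U\le2\delta$, and the Chernoff bound $P(\hat U\le u/2\mid U=u)\le e^{-(H-1)u/8}$ for $U>2\delta$. This gives
$$\sigma_W^2\le E\{\varphi(U)-\varphi(\hat U)\}^2\le\int_0^{2\delta}\frac{u\,du}{\delta^2(H-1)}+\int_0^\infty e^{-(H-1)u/8}du=\frac{10}{H-1}.$$
Therefore $K^*\ge n(H-1)/\{40e(n+1)^2\}\ge\kappa/\lambda$, and $\liminf\lambda(K^*-1)\ge\kappa$.

The other three cases use the integration by parts behind the van Trees inequality (see Gill and Levit, 1995), in a direction that depends on the counts.

Consider binary populations indexed by $\theta=(\theta_0,\dots,\theta_D)$. Suppose their stratum probabilities satisfy
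$$\operatorname{logit}p_r(\theta)=\alpha_r+\xi_r\cdot\theta,$$
where each vector $\xi_r$ has zeroth coordinate 1. Give the $\theta_j$ independent priors with $\cos^2$ densities on bounded intervals. On an interval of length $2A$, such a density has Fisher information $\pi^2/A^2$. Denote these informations by $I_j$ and the joint density by $w$. Put
$$s_r=\int p_r(1-p_r)w\,d\theta,\qquad S=\sum_rs_r,\qquad \varepsilon_r=N_r/\lambda-1 .$$
The vector $\varepsilon$ has mean zero and covariance matrix $\lambda^{-1}(\mathrm{Id}-\mathbf 1\mathbf 1^T/H)$.

***Lemma 5.*** *Suppose that every $\theta$ in the support of $w$ arises from a score ranking. Let $\beta=\beta(\mathbf N)\in\mathbb R^{D+1}$ have mean zero, and put $y_r=\xi_r\cdot\beta$. Then*
$$\lambda(K^*-1)S\ge\lambda\sum_rs_rE(2\varepsilon_ry_r-y_r^2-\varepsilon_ry_r^2)-I_0-\sum_{j=0}^DI_jE\beta_j^2. \tag{8}$$

***Proof:*** Let $v=\{(1,0,\dots,0)-\beta\}/n$, so that $\xi_r\cdot v=(1-y_r)/n$. The derivative in direction $v$ of the joint log density of the data and $\theta$ is
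$$\Xi=\frac1n\sum_i(1-y_{R_i})(Y_i-p_{R_i})+v\cdot\nabla\log w .$$
The ranks are independent of $\theta$, and $\mu=H^{-1}\sum_rp_r$. Integration by parts in $\theta$, with the data fixed, gives
$$E\{(T-\mu)\Xi\}=E(v\cdot\nabla\mu)=\frac S{nH}.$$
The first term of $\Xi$ is centred given $(\theta,\mathbf R)$. Hence
$$E\Xi^2=\frac1{nH}\sum_rs_rE\{(1+\varepsilon_r)(1-y_r)^2\}+\frac1{n^2}\Big(I_0+\sum_jI_jE\beta_j^2\Big).$$
Finally,
$$\frac{K(T)S}{nH}\ge E(T-\mu)^2\ge2E\{(T-\mu)\Xi\}-E\Xi^2 .$$
Multiply by $n^2$, use $E\varepsilon_r=Ey_r=0$, and take the infimum over $T$. □

A vector $(p_r)$ arises from a score ranking if $p_r=\int\varphi f_r$ for some $\varphi:[0,1]\to[0,1]$. We verify this for each family below.

***Case 3: $H$ fixed, $n\to\infty$.*** Take $\operatorname{logit}p_r=\theta_0+\theta_r$, with $|\theta_0|\le A$ and $|\theta_r|\le\eta$ for $1\le r\le H$. Define $p_0$ by $\operatorname{logit}p_0=\theta_0$. Then $|p_r-p_0|\le(e^\eta-1)p_0(1-p_0)$.

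The $f_r$ are linearly independent polynomials, so there are polynomials $f_r^*$ with $\int f_r^*f_t=\mathbf 1\{r=t\}$. The function
$$\varphi=p_0+\sum_r(p_r-p_0)f_r^*$$
has the required stratum means. It takes values in $[0,1]$ if $\eta$ is small enough, depending only on $H$.

Choose $\beta=(0,\varepsilon_1,\dots,\varepsilon_H)$, so that $y_r=\varepsilon_r$. We have $\lambda E\varepsilon_r^2=(H-1)/H$, while $\lambda E\varepsilon_r^3\to0$ and $E|\beta|^2\to0$. By (8),
$$\liminf\lambda(K^*-1)\ge\frac{H-1}H-\frac{\pi^2}{A^2S}.$$
For $A\ge2$, the range $|\theta_0|\le1$ shows that $AS$ is bounded away from zero. Let $A\to\infty$.

***A family for Cases 4 and 5.*** Fix integers $L,D\ge1$, and let $H\ge(D+1)L$. Put
$$z_r=e^{-r/L},\qquad \alpha_r=\log z_r,\qquad \xi_r=\xi(z_r),\quad\text{where }\xi(z)=(1,z,\dots,z^D).$$
Take the prior supported on $b=e^{\theta_0}\in[1/16,1/8]$ and $|\theta_j|\le1/(10D)$ for $j\ge1$. Then $I_0$ is an absolute constant. Below, $\kappa_D$ denotes a constant that depends only on $D$.

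Let $\omega(z)=bz\exp(\sum_{j=1}^D\theta_jz^j)$, so that $p_r=\omega(z_r)/\{1+\omega(z_r)\}$. Expand $\omega/(1+\omega)=\sum_{j\ge1}c_jz^j$. Then $c_1=b$. The $\ell^1$ norm of the coefficients of a power series is submultiplicative, so
$$\sum_j|c_j|\le\frac{be^{0.1}}{1-be^{0.1}}\le2b .$$
Put $\chi_j(u)=\{1+(e^{j/L}-1)u\}^{-H-1}$. Then $0<\chi_j\le\chi_1\le1$. The substitution $u'=e^{j/L}u/\{1+(e^{j/L}-1)u\}$ gives $\int\chi_jf_r=z_r^j$. Thus $\varphi=\sum_jc_j\chi_j$ takes values in $[0,2b]$ and satisfies $\int\varphi f_r=p_r$. Lemma 5 therefore applies.

From $p_r(1-p_r)=\omega(z_r)/\{1+\omega(z_r)\}^2$, we get
$$z_r/25\le s_r\le z_r,\qquad L/70\le S\le L. \tag{9}$$

Give $\mathbb R^H$ the norm $\|y\|^2=\sum_rs_ry_r^2$. Let $\Pi$ be the orthogonal projection onto the vectors $(\xi_r\cdot\beta)_r$, and choose $y=\Pi\varepsilon$. Explicitly,
$$\beta=\sum_t\varepsilon_tu_t,\qquad u_t=s_t\Gamma^{-1}\xi_t,\qquad \Gamma=\sum_rs_r\xi_r\xi_r^T .$$
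The matrices $L^{-1}\sum_{r\le(D+1)L}z_r\xi_r\xi_r^T$ are positive definite for every $L$. As $L\to\infty$, they converge to the positive definite matrix $\int_{e^{-D-1}}^1\xi\xi^Tdz$. By (9), the least eigenvalue of $\Gamma$ is therefore at least $L/\kappa_D$. It follows that
$$|u_t|\le\frac{\kappa_Dz_t}L,\qquad \sum_jI_jE\beta_j^2\le\frac{\kappa_D}\lambda\sum_t|u_t|^2\le\frac{\kappa_D}{\lambda L}.$$

Both $\varepsilon_r$ and $y_r$ are sums of $n$ i.i.d. centred terms. With $\bar u=H^{-1}\sum_tu_t$, we obtain
$$|E\varepsilon_ry_r^2|=\frac n{\lambda^3}\Big|E\Big[\Big(\mathbf 1\{R_1=r\}-\frac1H\Big)\{\xi_r\cdot(u_{R_1}-\bar u)\}^2\Big]\Big|\le\frac{\kappa_D}{\lambda^2L^2}.$$

By orthogonality, $\sum_rs_r(2\varepsilon_ry_r-y_r^2)=\|\Pi\varepsilon\|^2$. Let $\mathbf e_r$ be the $r$th coordinate vector, and put
$$\tau=\sum_r\|\Pi\mathbf e_r\|^2=\sum_rs_r^2\,\xi_r^T\Gamma^{-1}\xi_r .$$
Since $\Pi\mathbf 1=\mathbf 1$, we have $\lambda E\|\Pi\varepsilon\|^2=\tau-S/H\ge\tau-1$. Inequality (8) now gives
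$$\lambda(K^*-1)S\ge\tau-I_0-1-\frac{\kappa_D}{\lambda L}. \tag{10}$$

***Case 4: $H\to\infty$, $\lambda\to\infty$.*** By Pythagoras' theorem and (9),
$$S-\tau=\sum_r\|\mathbf e_r-\Pi\mathbf e_r\|^2\le\sum_{r=1}^\infty\ \inf_{\deg P\le D}\ \sum_{t=1}^\infty z_t\big(\mathbf 1\{t=r\}-P(z_t)\big)^2 .$$
Fix $L$. The $r$th infimum is at most $z_r$. It tends to zero as $D\to\infty$ by the Weierstrass theorem, because $z_r$ is isolated in $\{0,z_1,z_2,\dots\}$. By dominated convergence, we can choose $D$, independently of $H$, so that $S-\tau\le1$. Then (9) and (10) give
$$\liminf\lambda(K^*-1)\ge1-\frac{70(I_0+2)}L .$$
Let $L\to\infty$.

***Case 5: $H\to\infty$, $\lambda\to\lambda_0$.*** For $i=1,2$, put $\Gamma_i=\sum_{r=1}^\infty z_r^i\xi_r\xi_r^T$. By (9), the matrix $\Gamma_1-\Gamma$ is positive semidefinite, and
$$\liminf_{H\to\infty}\tau\ge\frac1{625}\operatorname{tr}(\Gamma_1^{-1}\Gamma_2).$$
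As $L\to\infty$, we have $\Gamma_i/L\to\int_0^1z^{i-1}\xi\xi^Tdz$. Let $P_0,\dots,P_D$ be the orthonormal Legendre polynomials on $[0,1]$. Each $P_j^2$ is symmetric about $1/2$, so the trace tends to
$$\sum_{j=0}^D\int_0^1zP_j(z)^2dz=\frac{D+1}2 .$$

Choose $D$ with $(D+1)/1250>I_0+3$. Then choose $L$ so that $\operatorname{tr}(\Gamma_1^{-1}\Gamma_2)/625>I_0+3$ and $\kappa_D/(\lambda_0L)<1$. By (9) and (10), $\liminf\lambda(K^*-1)\ge1/L>0$. □

# References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74, 235–267.

Azizi Kouhanestani, M., Zamanzade, E. and Goli, S. (2024). Statistical inference on the cumulative distribution function using judgment post stratification. arXiv:2405.01072.

Cochran, W. G. (1977). *Sampling Techniques*, 3rd ed. Wiley.

Dastbaravarde, A., Arghami, N. R. and Sarmad, M. (2016). Some theoretical results concerning non-parametric estimation by using a judgment post-stratification sample. *Comm. Statist. Theory Methods* 45. arXiv:1211.4040 (2012), whose numbering is used here.

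Dell, T. R. and Clutter, J. L. (1972). Ranked set sampling theory with order statistics background. *Biometrics* 28, 545–555.

Dümbgen, L. and Zamanzade, E. (2020). Inference on a distribution function from ranked set samples. *Ann. Inst. Statist. Math.* 72. arXiv:1304.6950.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9, 586–596.

Frey, J. and Feeman, T. G. (2012). An improved mean estimator for judgment post-stratification. *Comput. Statist. Data Anal.* 56, 418–426.

Fuller, W. A. (1966). Estimation employing post strata. *J. Amer. Statist. Assoc.* 61, 1172–1183.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Leluc, R., Portier, F., Segers, J. and Zhuman, A. (2023). Speeding up Monte Carlo integration: control neighbors for optimal convergence. arXiv:2305.06151.

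MacEachern, S. N., Stasny, E. A. and Wolfe, D. A. (2004). Judgement post-stratification with imprecise rankings. *Biometrics* 60, 207–215.

McIntyre, G. A. (1952). A method for unbiased selective sampling, using ranked sets. *Aust. J. Agric. Res.* 3, 385–390.

Wang, X., Lim, J. and Stokes, L. (2008). A nonparametric mean estimator for judgment poststratified data. *Biometrics* 64, 355–363.

Wang, X., Wang, K. and Lim, J. (2012). Isotonized CDF estimation from judgment poststratification data with empty strata. *Biometrics* 68, 194–202.

Yakowitz, S., Krimmel, J. E. and Szidarovszky, F. (1978). Weighted Monte Carlo integration. *SIAM J. Numer. Anal.* 15, 1289–1300.
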